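# CRITICAL EXPONENTS FOR THE PROXIMAL REGULARIZATION OF THE STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Svaiter obtained convergence of the whole steepest descent sequence by adding the square of the step length to the line search. We ask which powers $p>1$ have the same effect, for objectives of Hölder smoothness $r\ge1$ and regularization parameters in a compact subset of $(0,\infty)$. With bounded level sets, the critical exponent is $3r$ for convex objectives and $r+2$ for pseudo-convex ones. If only existence of a minimizer is assumed, it is $2+\min\{r,2\}$ for both classes. Below these values the sequence always converges to a minimizer. Above them we construct objectives for which it does not converge (for $r+2$, in a dimension depending on $p$ and $r$).

## 1. INTRODUCTION

Steepest descent with exact line searches need not converge. Bolte and Pauwels [3] gave coercive convex counterexamples with any prescribed finite number of derivatives. On the other hand, Iusem and Svaiter [6] showed that adding $\lambda_k\|x-x^k\|^2$ to the line search forces convergence for every continuously differentiable pseudo-convex objective which has a minimizer. Related results cover inexact searches [5], quasi-convex objectives [8] and Riemannian manifolds [10]. These arguments rest on square summability of the steps.

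How much weaker may the regularization be? The term $\lambda_k\|x-x^k\|^p$ with $p>2$ perturbs short steps less, but directly yields only summability of their $p$-th powers. Such terms have been used to obtain complexity bounds [9], and Łojasiewicz inequalities give convergence of descent methods for analytic objectives [1]. We know of no convergence theorem for this line search with $p>2$ which assumes only convexity and smoothness.

Let $\mathcal C^1$ denote the continuously differentiable functions. For $r=m+\nu>1$, with $m$ an integer and $0<\nu\le1$, let $\mathcal C^r$ denote the functions whose $m$-th derivative is locally $\nu$-Hölder. Thus $\mathcal C^2$ means a locally Lipschitz gradient. We prove that the critical values of $p$, over all finite dimensions, are the following.

| $f\in\mathcal C^r$ | convex | pseudo-convex |
|---|---|---|
| bounded level sets | $3r$ | $r+2$ |
| a minimizer exists | $2+\min\{r,2\}$ | $2+\min\{r,2\}$ |

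So convexity and bounded level sets, neither of which is needed in [6], both affect the answer when $r>2$.

The first row can be understood as follows. Let the iterates go around a tube of width $\rho$ enclosing the solution set. A slight tilt of its walls pushes them along the tube by $\rho^2$ per step. They travel a unit distance in $\rho^{-2}$ steps, while $f$ decreases by $\rho^{p-2}$. In the convex case the walls then have slope $\rho^{p-3}$, and the corners must be rounded at scale $\rho^3$, which limits the smoothness to $p/3$. In the pseudo-convex case $f$ can be almost critical at every iterate, and the limit becomes $p-2$.

The idea of circling a polygon comes from [3]. The pseudo-convex example is inspired by Whitney's function [11], and uses a curve with many frequencies, as in Assouad's embedding [2].

## 2. THE REGULARIZATION OF ORDER $p$

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and pseudo-convex, i.e. $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. Its level sets are then convex. Assume that $f$ attains its minimum $f^*$. Given $p>1$ and $x^0$, the method is

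$$\alpha_k\in\operatorname*{argmin}_{\alpha\ge0}\ \{f(x^k-\alpha\nabla f(x^k))+\lambda_k\alpha^p\|\nabla f(x^k)\|^p\},\qquad x^{k+1}=x^k-\alpha_k\nabla f(x^k),\tag{1}$$

where $0<\underline\lambda\le\lambda_k\le\bar\lambda$. We may assume that no $\nabla f(x^k)$ vanishes. Put

$$q_k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\quad s_k=\|x^{k+1}-x^k\|,\quad\Delta_k=f(x^k)-f^*,\quad d_k=\Delta_k-\Delta_{k+1}.$$

The letters $c,C$ denote positive constants independent of $k$.

**PROPOSITION 1:** *The sequence is well defined, and*

*(i) $\underline\lambda s_k^p\le d_k$, so that $s_k\to0$;*

*(ii) $f(x^{k+1})\le f\le f(x^k)$ on the segment $[x^k,x^{k+1}]$;*

*(iii) every cluster point is a minimizer.*

*Proof:* We follow [6]. The minimand in (1) is coercive and has negative derivative at $0$, so $\alpha_k>0$ exists. Comparison with $\alpha=0$ gives (i). Comparison with $\alpha\le\alpha_k$ gives the left inequality in (ii), and convexity of the level sets gives the right one. Finally, $\langle\nabla f(x^{k+1}),q_k\rangle=p\lambda_ks_k^{p-1}\to0$. Along a subsequence converging to a nonstationary point $\bar x$, the left side would tend to $\|\nabla f(\bar x)\|$. □

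For a minimizer $x^*$, put $h_k=\langle q_k,x^k-x^*\rangle>0$. Call $k$ *bad* if $h_k<s_k$.

**PROPOSITION 2:** *If, for every minimizer, the sum of $s_k^2$ over the bad indices is finite, then $\{x^k\}$ converges to a minimizer.*

*Proof:* We have $\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2+s_k^2-2s_kh_k$. Hence $\|x^k-x^*\|$ converges for every minimizer $x^*$. The sequence is therefore bounded, and we may take a cluster point for $x^*$. This is the quasi-Fejér argument of [6]. □

From now on $p$ enters only through $s_k\le Cd_k^{1/p}$, which remains true when $p$ is increased. We shall also use the following comparison with an integral. If the intervals $[a_k-d_k,a_k]\subset[0,D]$ do not overlap and $0\le\beta<1$, then

$$\sum d_ka_k^{-\beta}\le D^{1-\beta}/(1-\beta).\tag{2}$$

**PROPOSITION 3:** *If $f\in\mathcal C^r$ and $p<2+\min\{r,2\}$, then $\{x^k\}$ converges to a minimizer.*

*Proof:* Assume $p\ge2$ and let $a=\min\{r,2\}$. As in subgradient methods for quasi-convex functions [7], we bound $\Delta_k$ in terms of $h_k$. Since $\langle q_k,x^*+h_kq_k-x^k\rangle=0$, we have $f(x^k)\le f(x^*+h_kq_k)$. For bad $k$, smoothness near $x^*$ gives $\Delta_k\le Ch_k^a\le Cd_k^{a/p}$. Thus

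$$s_k^2\le Cd_k\,d_k^{-(p-2)/p}\le Cd_k\Delta_k^{-(p-2)/a},$$

and (2) applies. □

This settles convergence for $r=1$. In the rest of the section $r>1$.

**PROPOSITION 4:** *Let $f\in\mathcal C^r$, let $K$ be compact and convex, and let $T\ge1$. Suppose that $x+[-T,T]y\subset K$ and that $\phi(t)=f(x+ty)-f(x)$ satisfies $|\phi|\le d$ on $[0,1]$. Then, with $C$ depending only on $f$, $r$ and $K$,*

$$|\phi'(0)|\le C(d+\|y\|^r),\qquad|\phi|\le CT^r(d+\|y\|^r)\ \text{ on }[-T,T].$$

*Proof:* The Taylor polynomial $P$ of degree $m$ satisfies $|\phi(t)-P(t)|\le C|t|^r\|y\|^r$. So $|P|\le C(d+\|y\|^r)$ on $[0,1]$. By equivalence of norms, its coefficients obey the same bound. □

**PROPOSITION 5:** *If $f\in\mathcal C^r$ is convex with bounded level sets and $p<3r$, then $\{x^k\}$ converges to a minimizer.*

*Proof:* Assume $p\ge\max\{r,2\}$. By Proposition 1(ii), Proposition 4 applies with $x=x^k$, $d=d_k$, $T=1$ and $y=-\min\{s_k,d_k^{1/r}\}q_k$. It gives

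$$\|\nabla f(x^k)\|s_k\le Cd_k\max\{1,s_kd_k^{-1/r}\}\le Cd_k^\theta,\qquad\theta=1+\tfrac1p-\tfrac1r .$$

For bad $k$, convexity yields $\Delta_k\le\|\nabla f(x^k)\|h_k\le Cd_k^\theta$. Hence $s_k^2\le Cd_k\Delta_k^{-\beta}$ with $\beta=(1-2/p)/\theta$. Since $\beta<1$ is equivalent to $p<3r$, (2) applies. □

**PROPOSITION 6:** *If $f\in\mathcal C^r$ is pseudo-convex with bounded level sets and $p<r+2$, then $\sum s_k^2<\infty$ and $\{x^k\}$ converges to a minimizer.*

*Proof:* Assume $p\ge\max\{r,2\}$. Let $S(t)=\{f\le f^*+t\}$, let $V(t)$ be its volume, and put $V_0=V(\Delta_0)$. Group the indices into the intervals

$$I_j=\{k:\ 2^{-j}V_0<V(\Delta_k)\le2^{1-j}V_0\},\qquad j\ge1.$$

Fix a nonempty $I_j$; constants will not depend on $j$. Put $\bar\Delta_j=\max_{I_j}\Delta_k$ and $K_j=\bigcap_{I_j}S(\Delta_k)$, so that $\operatorname{vol}K_j\ge2^{-j}V_0$. For $t\le\Delta_0$, the set $S(t)$ contains a ball of radius $ct$. Hence $\bar\Delta_j\le C2^{-j/n}$.

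For $k\in I_j$, let $w_k$ be the width of $K_j$ in the direction $q_k$. Call $k$ *narrow* if $w_k\le(n+1)j^2s_k$, and *wide* otherwise.

Let $k$ be narrow and take $T=2n(n+1)j^2$. The segment $x^k+[-T,T]s_kq_k$ has length at least $4nw_k$. It lies in a fixed compact set, because $Ts_k\le Cj^2\bar\Delta_j^{1/p}\le C$. By Proposition 4, it is contained in $S(t)$ for

$$t=\Delta_k+Cj^{2r}(d_k+s_k^r).$$

Some section of $K_j$ orthogonal to $q_k$ has area at least $\operatorname{vol}K_j/w_k$. The set $S(t)$ contains two cones over this section whose heights add up to at least $4nw_k$. Therefore $V(t)\ge4\operatorname{vol}K_j>V(\bar\Delta_j)$, and so $t>\bar\Delta_j$. It follows that

$$E_k:=\bar\Delta_j-\Delta_{k+1}\le Cj^{2r}d_k^{r/p}.$$

With $\beta=(p-2)/r<1$, we obtain $s_k^2\le Cj^{2(p-2)}d_kE_k^{-\beta}$. By (2),

$$\sum_{\text{narrow}}s_k^2\le Cj^{2(p-2)}2^{-j(1-\beta)/n}.\tag{3}$$

Now let $c_j$ be the centroid of $K_j$. Its distance to any supporting hyperplane of $K_j$ is at least $1/(n+1)$ times the corresponding width (Minkowski–Radon, see [4]). Since $K_j\subset\{x:\langle q_k,x-x^k\rangle\le0\}$, we get $\langle q_k,x^k-c_j\rangle\ge w_k/(n+1)$. Thus a wide step decreases $\|x^k-c_j\|^2$ by at least $j^2s_k^2$, while a narrow step increases it by at most $s_k^2$. Consequently

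$$j^2\sum_{\text{wide}}s_k^2\le(\operatorname{diam}S(\Delta_0))^2+\sum_{\text{narrow}}s_k^2 .$$

Sum over $j$, using (3), and apply Proposition 2. □

## 3. CONVEX COUNTEREXAMPLES

In all our examples $\lambda_k\equiv1$, and the sequence starts at a sufficiently large index $k_0$. We choose the points first, in such a way that $y^k=x^k-x^{k+1}$ satisfies $\langle y^k,y^{k-1}\rangle>0$. We then build $f$ with $\nabla f(x^k)=g^k$, where

$$g^k=\frac{p\|y^{k-1}\|^p}{\langle y^k,y^{k-1}\rangle}\,y^k.\tag{4}$$

The function $t\mapsto f(x^k-ty^k)+t^p\|y^k\|^p$ is then stationary at $t=1$. For convex $f$ it is strictly convex, so $\{x^k\}$ is the only sequence generated by (1) from $x^{k_0}$.

We identify $\mathbb R^2$ with $\mathbb C$. In this section $e_k=i^k$ and

$$x^k=(u^k,z^k),\qquad u^k=\rho_ke_k+\rho_{k+1}e_{k+1},\qquad\tau_k=\frac{z^k-z^{k+1}}{\rho_k+\rho_{k+2}},$$

with $\rho_k\downarrow0$. Then $y^k=(\rho_k+\rho_{k+2})(e_k,\tau_k)$, and (4) becomes

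$$g^k=G_k(e_k,\tau_k),\qquad G_k=\frac{p\|y^{k-1}\|^p}{(\rho_{k-1}+\rho_{k+1})\langle\tau_k,\tau_{k-1}\rangle}.\tag{5}$$

Maxima will be smoothed in the standard way, with a smooth even probability density $\omega$ supported in $[-1,1]$.

**PROPOSITION 7:** *Let $r=m+\nu>1$. On an open convex set, let $f$ be continuous and let $\varrho\ge0$ be Lipschitz. Suppose that $f=0$ on $Z=\{\varrho=0\}$ and that, off $Z$, $f$ is $C^{m+1}$ with $\|D^jf\|\le C\varrho^{r-j}$ for $1\le j\le m+1$. Then $f\in\mathcal C^r$.*

*Proof:* Near $Z$ we have $\|D^jf\|\le C\operatorname{dist}(\cdot,Z)^{r-j}$ for $1\le j\le m$, and also for $j=0$ by integration. So $f$ is $C^m$, with derivatives vanishing on $Z$. Let $\varrho(x)\ge\varrho(y)$. If $\|x-y\|\le c\varrho(x)$ with $c$ small, the mean value theorem gives

$$\|D^mf(x)-D^mf(y)\|\le C\varrho(x)^{\nu-1}\|x-y\|\le C\|x-y\|^\nu.$$

Otherwise the left side is at most $C\varrho(x)^\nu\le C\|x-y\|^\nu$. □

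**PROPOSITION 8:** *For $p>3$ there is a convex $f\in\mathcal C^{p/3}$ on $\mathbb R^4$, with bounded level sets, for which the cluster points of a sequence generated by (1) fill a circle.*

*Proof:* Take $\rho_k=k^{-1/2}$ and $z^k=\zeta(\rho_k)$, where $\zeta(\rho)=\varepsilon e^{i\log\rho}$. Put $a=p-2>1$. Since $\rho_{k+l}=\rho_k(1+l\rho_k^2)^{-1/2}$, we have $\tau_k=\tau(\rho_k)$ and $G_k=G(\rho_k)$ with

$$\tau(\rho)=\rho\,\zeta(\rho)T(\rho^2),\qquad G(\rho)=\rho^{a-1}\Gamma(\rho^2).$$

Here $T$ and $\Gamma$ are analytic near $0$, $T$ is independent of $\varepsilon$, $T(0)=i/4$, and $\Gamma_0:=\Gamma(0)=p2^{p+3}\varepsilon^{-2}$. Define

$$\Phi(\rho,z)=\int_0^\rho G\,(1+\langle\tau,\zeta'\rangle)\,dt+G(\rho)\langle\tau(\rho),z-\zeta(\rho)\rangle+\Gamma_0\rho^a|z-\zeta(\rho)|^2 .$$

On the curve $z=\zeta(\rho)$, differentiation gives

$$\partial_\rho\Phi=G,\qquad\nabla_z\Phi=G\tau.\tag{6}$$

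As $\langle\tau,\zeta'\rangle=\varepsilon^2\operatorname{Im}T$, we can write $\Phi=\Gamma_0\rho^a(1/a+|z|^2+R)$. For $|z|\le1$ and small $\rho$, each derivative $(\rho\partial_\rho)^jD_z^lR$ is bounded. Those with $j+l\le2$ are at most $C\varepsilon+C_\varepsilon\rho^2$, with $C$ independent of $\varepsilon$.

Multiply the Hessian of $\rho^a(1/a+|z|^2)$ on both sides by $\rho^{-a/2}\operatorname{diag}(\rho,I)$. The result is

$$\begin{pmatrix}(a-1)(1+a|z|^2)&2az^t\\2az&2I\end{pmatrix},$$

which is uniformly positive definite for $|z|\le\delta$ if $\delta$ is small. Choose $\varepsilon<\delta/2$ small, and then $\rho_*$ small. For all $|\xi|\le1$, the function $\Phi+\xi\rho^p$ is then convex on $[0,\rho_*]\times\{|z|\le\delta\}$, with $\rho$-derivative at least $\Gamma_0\rho^{a-1}/2$.

Write $\Phi_j=\Phi(|u_j|,z)$ for $j=1,2$. The function

$$f_0(u,z)=\int\max\{\Phi_1+\xi|u_1|^p,\ \Phi_2\}\,\omega(\xi)\,d\xi$$

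is convex and nonnegative for $\rho:=\|u\|_\infty<\rho_*$, $|z|<\delta$, and it vanishes for $u=0$.

Where $|\Phi_1-\Phi_2|>|u_1|^p$, we have $f_0=\Phi(\rho,z)$. This holds near $x^k$ for large $k$, because

$$\Phi(\rho_k,z^k)-\Phi(\rho_{k+1},z^k)\ge(\tfrac14-o(1))\Gamma_0\rho_k^p.$$

So (6) gives $\nabla f_0(x^k)=g^k$.

At the remaining points with $u\ne0$ we have $|u_1|\asymp|u_2|$ and

$$f_0=\Phi_2+|u_1|^p\chi(Y),\qquad Y=(\Phi_1-\Phi_2)/|u_1|^p\in[-1,1],$$

where $\chi(y)=\int(y+\xi)_+\omega(\xi)\,d\xi$ is smooth. For $j\ge1$ we have $\|D^j\Phi\|\le C\rho^{p-2-j}$ and $\|D^jY\|\le C\rho^{-2-j}\le C\rho^{-3j}$. Hence $\|D^jf_0\|\le C\rho^{p-3j}$ for all $u\neq0$. Proposition 7 with $\varrho=\rho^3$ gives $f_0\in\mathcal C^{p/3}$.

It remains to extend $f_0$. Let $Q=4|u|^2/\rho_*^2+4|z|^2/\delta^2$. Take a smooth cutoff $\beta\ge0$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Take a smooth convex $\Psi$, vanishing on $(-\infty,1]$, with $\Psi'>0$ elsewhere. In the sense of distributions, $D^2(\beta(Q)f_0)-\beta(Q)D^2f_0$ is bounded and supported in $\{2\le Q\le3\}$. So $f=\beta(Q)f_0+\Lambda\Psi(Q)$ is convex and coercive for large $\Lambda$. It equals $f_0$ near $x^k$ for large $k$. The cluster points form the circle $\{u=0,\ |z|=\varepsilon\}$. □

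**PROPOSITION 9:** *Let $1<a\le2$ and $p>a+2$. There is a convex $f\in\mathcal C^a$ on $\mathbb R^3$, infinitely differentiable if $a=2$, which attains its minimum and for which (1) generates an unbounded sequence.*

*Proof:* Choose $\gamma<1/2$ slightly larger than $1/(p-a)$. Then $\mu=1/2-\gamma$ and $\kappa=p\gamma-1$ satisfy

$$a\gamma<\kappa<a\gamma+(a-1)\mu.\tag{7}$$

Take $\rho_k=k^{-\gamma}$ and $z^k=\varepsilon k^\mu\in\mathbb R$. Then $\tau_k\sim-\frac12\varepsilon\mu k^{-1/2}$ and $G_k\sim Ck^{\gamma-\kappa}$, with correction factors analytic in $1/k$. So $G_k$ and $G_k|\tau_k|$ eventually decrease strictly.

Interpolating derivatives linearly, we get strictly convex functions $U,W$ of one variable with

$$U'(\rho_k)=G_k,\qquad W'(z^k)=G_k\tau_k,\qquad U(0)=W(+\infty)=0.$$

Integration gives $v_k:=U(\rho_k)+W(z^k)\sim(\gamma+\varepsilon^2\mu^2/2)G_k\rho_k/\kappa$. Put

$$\ell_k(x)=v_k+\langle g^k,x-x^k\rangle=G_k(\langle e_k,u\rangle+\tau_kz-c_k\rho_k).$$

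Then $c_k\to c_*=1-\gamma/\kappa-O(\varepsilon^2)$, which is positive for small $\varepsilon$. Since $\langle e_k,u^j\rangle\le\rho_j$, strict convexity of $U$ and $W$ gives $\ell_k(x^j)<v_j$ for $j\ne k$.

Let $B(u,z)=(|u|^a+|z|^a)^{1/a}-z$. This function is convex and nonnegative, and has the required smoothness off the origin. By (7), $B(x^k)=O(\rho_k^a(z^k)^{1-a})=o(v_k)$.

We have $\ell_k(x^j)\to-\infty$ as $j\to\infty$, and $\ell_k(x^j)\to0<v_j$ as $k\to\infty$. We can therefore choose $0<\eta_k\le c_*G_k\rho_k/4$ such that

$$B(x^j)<v_j-\eta_j,\qquad\ell_k(x^j)+\eta_k<v_j-\eta_j\quad(k\ne j).$$

Add the function $\ell_0=1-z$, with $\eta_0=1/2$. With independent $\xi_k$ of density $\omega$, define

$$f(x)=\mathbb E\max\Big\{B(x),\ \sup_k(\ell_k(x)+\eta_k\xi_k)\Big\}.$$

On a bounded set, $B\ge c|u|^a$, and $\ell_k+\eta_k\le G_k(|u|-c_*\rho_k/2)$ for large $k$. Since $G_k=o(\rho_k^{a-1})$ by (7), only finitely many $k$ matter there. So $f$ is convex and is locally a smooth function of $B$ and finitely many $\ell_k$. Near the origin $\ell_0-\eta_0>B$, so $B$ drops out. This gives the stated smoothness.

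Near $x^j$ we have $f=\ell_j$. Finally $f\ge0=f(0,2)$, while $z^k\to\infty$. □

## 4. A PSEUDO-CONVEX COUNTEREXAMPLE

**PROPOSITION 10:** *Let $r>1$ and $p>r+2$. For some $n$ there is a pseudo-convex $f\in\mathcal C^r$ on $\mathbb R^n$, with bounded level sets, for which the cluster points of a sequence generated by (1) fill a segment.*

*Proof:* Let $M$ be a large integer and $\varepsilon=1/M$. Constants may depend on $M$, and $k_0$ is chosen last. Put

$$\gamma=\tfrac12-3\varepsilon,\qquad\rho_k=k^{-\gamma},\qquad t_k=k^\varepsilon\rho_k^p,\qquad v_k=k^{1+\varepsilon}t_k=k^{-\kappa}.$$

As $M\to\infty$ we have $\kappa\to p/2-1>r/2$, so we may assume $\kappa>\gamma$. Note that $v_k-v_{k+1}\sim\kappa k^\varepsilon t_k$.

*Step 1: the points.* Let $\theta_l(k)=\int_1^kt^{-l\varepsilon}dt$ for $2\le l\le M$. Consider the unit vectors

$$b_k=(2M-2)^{-1/2}\big(\sqrt{M-1},\ \cos\theta_2(k),\sin\theta_2(k),\dots,\cos\theta_M(k),\sin\theta_M(k)\big).$$

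Put $\delta_{jk}=1-\langle b_j,b_k\rangle\in[0,1]$ and $\delta_k=\delta_{k,k+2}\sim k^{-4\varepsilon}/(M-1)$. For large $k$,

$$\delta_{jk}\ge3\delta_k\qquad\text{if }k/2\le j\le2k,\ |j-k|\ge4.\tag{8}$$

Indeed, let $\phi_l=|\theta_l(j)-\theta_l(k)|$. Then $\phi_2\ge(4-o(1))k^{-2\varepsilon}$, which proves (8) if $\phi_2\le1$. Otherwise, use $\phi_M\le\log2$ and $\phi_{l+1}\ge(2k)^{-\varepsilon}\phi_l$. Some $\phi_l$ then lies in $[(2k)^{-\varepsilon},1]$, so $\delta_{jk}\ge ck^{-2\varepsilon}$.

Now set $e_k=i^kb_k\in\mathbb C^{2M-1}$ and $x^k=(u^k,w^k,z^k)\in\mathbb R^{4M+1}$, where

$$u^k=\rho_ke_k+\rho_{k+1}e_{k+1},\qquad w^k=k^{-1/2}e^{ik},\qquad z^k=\sin\log k.$$

The cluster points form a segment. Consecutive $u$-steps are orthogonal, so $\langle y^k,y^{k-1}\rangle\asymp1/k$. Also $\|y^k\|\sim2\rho_k$. With $g^k$ given by (4), put

$$h_k(x)=\langle g^k,x-x^k\rangle/t_k.$$

This is $\langle y^k,x-x^k\rangle$ times a positive factor of order $k^{1-\varepsilon}=k^{5\varepsilon}\rho_k^{-2}$. We have $h_k(x^k)=0$ and $h_k(x^{k-1})=o(1)$. We claim that

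$$h_k(x^j)\le-ck^\varepsilon+Ck^{5\varepsilon}(\rho_j/\rho_k-1)_+\qquad(j\ne k-1,k).\tag{9}$$

Let $j'\in\{j,j+1\}$ have the parity of $k$, so that $j'\ne k$. If $j'\equiv k+2\pmod4$, the $u$-part of $\langle y^k,x^j-x^k\rangle$ is at most $-\rho_k^2$. If $j'\equiv k\pmod 4$, it is at most

$$(\rho_k+\rho_{k+2})(\rho_{j'}-\rho_k)-\rho_{j'}\rho_k\delta_{j'k}+\rho_k^2\delta_k .$$

In either case it is at most $-ck^{-4\varepsilon}\rho_k^2+C\rho_k(\rho_j-\rho_k)_+$. This follows from (8) when $k/2\le j'\le2k$, and from $|\rho_{j'}-\rho_k|\ge c\rho_k$ otherwise. The $w$- and $z$-parts are $O(1/k)=O(k^{-6\varepsilon}\rho_k^2)$ for $j\ge k/2$, and $O(\rho_k\rho_j)$ for $j<k/2$. This proves (9).

*Step 2: the level sets.* Let $\sigma$ be smooth and nondecreasing, with $\sigma(t)\le t$, $\sigma(t)=t$ for $t\le1$, and $\sigma$ constant on $[2,\infty)$. Let $L_k=O(\log k)$ be the largest integer with $2^{L_k}t_k\le k^{-6\varepsilon}v_k$. Put $R(v)=v^{\gamma/\kappa}$, so that $R(v_k)=\rho_k$. For $v>0$ define

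$$A_*=\frac{\|u\|^2+|w|^2}{R(v)^2}+z^2-5,\qquad A_{k,0}=\tilde h_k(x)+\sigma\Big(\frac{v_k-v}{t_k}\Big),$$

$$A_{k,l}=h_k(x)+3l+\sigma\Big(\frac{v_k-v}{2^lt_k}\Big)\qquad(1\le l\le L_k),$$

$$F(x,v)=(A_*)_+^M+\sum_{k\ge k_0}v_k\Big[(A_{k,0})_+^M+k^{-7\varepsilon}\sum_{l=1}^{L_k}(A_{k,l})_+^M\Big].$$

The affine functions $\tilde h_k$ will produce the right gradients. The terms with $l\ge1$, whose sum we call $H$, will produce smoothness.

On compact subsets of $\mathbb R^n\times(0,\infty)$ we have $|h_k|\le Ck^{5\varepsilon}/\rho_k$, while for large $k$ the $\sigma$-terms are at most $-ck^{6\varepsilon}/v_k$. So the sum $H$ is locally finite.

At $(x^j,v_j)$ we have $A_*<0$, and by (9) we have $A_{k,l}<0$ for $l\ge1$ and $k\ne j,j+1$. For $k>j$ this uses that the $\sigma$-term is at most $-k^{6\varepsilon}(v_j/v_k-1)\le-k^{6\varepsilon}(\rho_j/\rho_k-1)$.

At $(x^k,v_k)$, the positive $A$'s occurring in $H$ are $O(\log k)$. Hence $H/v_k$ and $t_k\partial_vH/v_k$ are $o(k^{-6\varepsilon})$ there. Likewise $\nabla_xH/v_k$ is a combination of $\nabla h_k$ and $\nabla h_{k+1}$ with coefficients $o(k^{-6\varepsilon})$. Evaluating $H$ and its derivatives at this point, define $\tilde h_k$ by

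$$\tilde h_k(x^k)=\beta_k:=(1-H/v_k)^{1/M},\qquad\nabla\tilde h_k=\nabla h_k+\frac{t_k(1-\partial_vH)\nabla h_k-\nabla_xH}{Mv_k\beta_k^{M-1}}.\tag{10}$$

Then, uniformly in $x$,

$$|\tilde h_k-h_k-1|\le o(k^{-6\varepsilon})(1+|h_k|+|h_{k+1}|).$$

In particular the whole sum $F$ is locally finite.

On $\Omega=\{A_*\le1\}$ we have $\|(u,w)\|<3R(v)$ and $|z|<3$. Thus $|h_k|+|h_{k+1}|\le Ck^{5\varepsilon}(1+v/v_k)$ on $\Omega$. Comparing with the $\sigma$-terms, we obtain on $\Omega$

$$A_{k,l}<0\ \text{ for all }l\ge0\ \text{ if }v\ge2v_k,\qquad|\tilde h_k-h_k-1|\le\tfrac12\ \text{ if }v\le2v_k.\tag{11}$$

Therefore $A_{k,0}(x^j,v_j)<0$ for $j\ne k$. For $j\ne k-1$ this follows from (9) and (11) as before. For $j=k-1$ it follows from $(v_{k-1}-v_k)/t_k\to\infty$. Writing $J=1-\partial_vF\ge1$, we conclude from (10) that

$$F=v_k,\qquad\nabla_xF=Jg^k\qquad\text{at }(x^k,v_k).\tag{12}$$

*Step 3: the function.* The function $F$ is $C^{M-1}$, convex in $x$ and nonincreasing in $v$. Define

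$$f(x)=\inf\{v>0:\ F(x,v)\le v\}.$$

For $v>0$ we have $\{f\le v\}=\{F(\cdot,v)\le v\}$ and $\{f<v\}=\{F(\cdot,v)<v\}$. So $f$ is continuous, and its level sets are bounded because of $A_*$. On $\{f>0\}$ it is $C^{M-1}$, with $\nabla f=\nabla_xF/J$. By (12), $f(x^k)=v_k\to0=f^*$ and $\nabla f(x^k)=g^k$.

If $f(y)<f(x)=v$, then $F(y,v)<F(x,v)$, so $\langle\nabla f(x),y-x\rangle<0$. Thus $f$ is pseudo-convex, subject to the differentiability on $\{f=0\}$ proved in Step 5.

*Step 4: the line searches.* The terms of $F$ which are positive at $(x^k,v_k)$ are jointly convex in $(x,v)$ for $v\ge v_k-t_k$, because $\sigma$ acts as the identity there. All other terms are nonnegative and vanish near that point. Let $\ell_k(x)=v_k+\langle g^k,x-x^k\rangle$. By (12),

$$F(x,v)-v\ge J(x^k,v_k)\,(\ell_k(x)-v)\qquad(v\ge v_k-t_k).$$

So $f\ge\ell_k$ wherever $\ell_k\ge v_k-t_k$.

Put $s=\|y^{k-1}\|$ and $x(t)=x^{k-1}-ty^{k-1}$. Then $\ell_k(x(t))=v_k+(1-t)ps^p$, and $s^p=o(t_k)$. Hence, for $0\le t\le4$,

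$$f(x(t))+t^ps^p\ge v_k+\big(p(1-t)+t^p\big)s^p\ge v_k+s^p,$$

with equality throughout only at $t=1$. For $t>4$, the $u$-part of $x(t)$ has norm greater than $3\rho_{k-1}$, so $f(x(t))>v_{k-1}=f(x(0))$. Thus (1) generates exactly $\{x^k\}$.

*Step 5: smoothness.* Write $r=m+\nu$ and assume $M\ge m+2$. Fix $x$ with $0<v=f(x)<1$, and put $N=v^{-1/\kappa}$. Then $(x,v)\in\Omega$. By (11), the positive terms have $v<2v_k$, hence $k\le CN$.

Suppose that $A_{k,l}>0$ and that the argument $\vartheta=(v_k-v)/(2^lt_k)$ is less than $2$. (For $\vartheta\ge2$, all $v$-derivatives of $A_{k,l}$ vanish.) We claim that

$$\frac1{2^lt_k}\le CN^{7\varepsilon}\,\frac Jv.\tag{13}$$

For $l=L_k$ this follows from $J\ge1$. For $l<L_k$ we have $\sigma(\vartheta/2)=\vartheta/2\ge\sigma(\vartheta)-1$ and $\sigma'(\vartheta/2)=1$. Using (11) when $l=0$, we get $A_{k,l+1}\ge1/2$. That term alone contributes at least $ck^{-7\varepsilon}v_k/(2^lt_k)$ to $J$, which proves (13).

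Freeze $J$ at its value at $(x,v)$, and introduce the variables $X,Y$ by

$$x'=x+N^{-1/2}X,\qquad v'=v+vY/J.$$

We have $\|\nabla h_k\|,\|\nabla\tilde h_k\|\le CN^{1/2+2\varepsilon}$ and $R(v)\ge N^{-1/2}$. Together with (13), this shows that for every positive $A$, including $A_*$, the derivatives of order $j\geq1$ at $(X,Y)=0$ are at most $CN^{7j\varepsilon}$.

Write $F=\sum c_AA_+^M$. The positive terms satisfy $\sum c_AA^M=v$ and $\sum c_A\le CN$. Apply $A^{M-j}\le\theta^{-j}(A^M+\theta^M)$ with $\theta^M=v/N=N^{-\kappa-1}$. Since $\kappa+1\le p$, we obtain

$$\sum_{A>0}c_AA^{M-j}\le CvN^{jp\varepsilon}.$$

Hence, for $1\le j\le m+1$, the derivatives of order $j$ of $(F(x',v')-v')/v$ at the origin are at most $CN^{j(p+7)\varepsilon}$. Its $Y$-derivative equals $-1$. The derivatives of the implicit function $Y(X)$ are therefore universal polynomials in these quantities. This gives a number $K=K(p,m)$, **independent of $M$**, such that

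$$\|D^jf(x)\|\le Cf(x)\,\varrho(x)^{-j}\quad(1\le j\le m+1),\qquad\varrho=N^{-1/2-K\varepsilon}.$$

Since $\varrho$ is a positive power of $f$, the case $j=1$ shows that $\varrho$ is Lipschitz on $\{f<1\}$. For large $M$ we have $\kappa\ge r(1/2+K\varepsilon)$, that is, $f\le\varrho^r$. Proposition 7 now gives $f\in\mathcal C^r$. □

We can now state the main result.

**THEOREM 1:** *Let $r\ge1$, let $f\in\mathcal C^r$ be pseudo-convex and attain its minimum, and let $0<\underline\lambda\le\lambda_k\le\bar\lambda$. Every sequence generated by (1) converges to a minimizer in each of these cases:*

*(a) $1<p<2+\min\{r,2\}$;*

*(b) $f$ has bounded level sets and $1<p<r+2$;*

*(c) $f$ is convex, has bounded level sets, and $1<p<3r$.*

*In each case, for every $p$ above the stated bound, some $f$ in the corresponding class produces a nonconvergent sequence with $\lambda_k\equiv1$. In (a), $f$ can be taken convex on $\mathbb R^3$. In (b), the dimension depends on $p$ and $r$. In (c), $f$ can be taken on $\mathbb R^4$, and $p=3r$ also fails if $r>1$.*

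*Proof:* Convergence follows from Propositions 3, 6 and 5. The counterexamples are Propositions 9, 10 and 8, respectively. For $r=1$, apply them with a smoothness index slightly larger than $1$. □

## 5. FINAL REMARKS

Cubic regularization retains the full conclusion of [6] as soon as the gradient is locally Hölder continuous. Quartic regularization suffices for convex objectives with locally Lipschitz gradient and bounded level sets, and so does any power below six, but not the sixth.

For infinitely differentiable pseudo-convex objectives with bounded level sets, every power $p>1$ works. Without bounded level sets, every $p>4$ can send the iterates to infinity, even for an infinitely differentiable convex objective which has minimizers.

We have not decided what happens exactly at the critical exponent, except in case (c) with $r>1$. Nor have we determined the pseudo-convex exponent in a fixed dimension. For bounded level sets and $n\ge4$, our results place it between $r+2$ and $3r$.

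## REFERENCES

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, 16 (2005), 531–547.
2. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France*, 111 (1983), 429–448.
3. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, 195 (2022); arXiv:2001.07999.
4. T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*, Springer, 1934.
5. R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter, Full convergence of the steepest descent method with inexact line searches, *Optimization*, 32 (1995), 137–146.
6. A. N. Iusem and B. F. Svaiter, A proximal regularization of the steepest descent method, *RAIRO Rech. Opér.*, 29 (1995), 123–130.
7. K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, 90 (2001), 1–25.
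8. K. C. Kiwiel and K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.*, 89 (1996), 221–226.
9. N. Marumo and A. Takeda, A general recipe for parameter-free nonconvex optimization via higher-order regularization, arXiv:2605.30891 (2026).
10. E. A. Papa Quiroz, E. M. Quispe and P. R. Oliveira, Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341 (2008), 467–477.
11. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, 1 (1935), 514–517.
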